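# Intermittent Sensing for Pursuit-Evasion Games with a Lying Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We study planar pursuit of a slower evader by a pursuer that learns the evader's location only through requests to a remote sensor. Up to $k$ of the sensor's answers may be arbitrary lies. The pursuer is deterministic, has no deadline, and must guarantee capture. We determine the least sufficient number of requests up to an additive constant, provided that $k$ is at most a fixed multiple of the logarithm of the initial distance (in capture radii). The constant depends only on that multiple and on the speed ratio $\nu$. When lies are few, each costs $2+\log(1+2\nu)/\log(1/\nu)$ requests. When a fraction $p$ of the answers may be false, logarithmically many requests suffice if and only if $p$ is below an explicit threshold. For an evader with half the pursuer's speed, the cost is three requests per lie and the threshold is $2/5$.*

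***keywords -*** Pursuit-evasion, intermittent sensing, spoofing, Rényi–Ulam games.

## 1 Introduction

Classical pursuit-evasion games [1] let each player watch the other at all times. When observations are expensive, one wants to know how many of them capture requires. Aleem, Nowzari and Pappas [2] showed that a number logarithmic in the initial distance suffices against a slower evader. Maity [3] reduced this number with a simple rule: walk to the last reported location and ask again.

In [3] the reports come from a remote station, such as a radar, and are assumed to be correct. We ask how much of that result can be kept if the station can be spoofed. Any $k$ answers may be replaced by arbitrary points, and the pursuer is not told which.

Related work treats evasion between two sensing instances [4] and linear-quadratic games with limited observations [5, 6, 7]. Measurement errors of bounded size are studied in [8, 9]. Searching for a fixed object with a bounded number of arbitrary errors is the Rényi–Ulam game [10, 11, 12]. Pursuit adds a difficulty to that game: acting on a false answer takes time, during which the evader moves away. We know of no earlier tight bound for pursuit with lies.

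The contributions of this work are:

1. A pursuit strategy that tolerates any prescribed number of lies.
2. A lower bound for all deterministic pursuers, which matches this strategy up to an additive constant when $k$ is at most proportional to the logarithm of the initial distance.
3. The exact trade-off between the fraction of lies and the leading coefficient of a logarithmic sensing budget. It has infinitely many linear pieces.

Our pursuer erases a report when a later one contradicts it. This idea comes from the "rubber method" for feedback coding of Ahlswede, Deppe and Lebedev [13], in which an error costs two symbols. Similar backtracking appears in [14]. The new ingredients are a rule for how far to walk on unconfirmed reports and an adversary that matches this rule.

Sec. 2 recalls the result of [3] and proves a lemma on avoiding a known pursuer path. Sec. 3 defines the game and Sec. 4 gives the main theorem. Sec. 5 quantifies the cost of lies and Sec. 6 concludes. The longer proofs are in the appendices.

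## 2 Existing and Preliminary Results

The players move in $\mathbb R^2$ with
$$\|\dot{\mathbf x}_p\|\le 1,\qquad \|\dot{\mathbf x}_e\|\le \nu,\qquad 0<\nu<1 .$$
Their initial locations are known and are at distance $\rho_0$. Capture occurs when the distance is at most $r_{\rm cap}>0$. We write
$$L\triangleq\log\frac{\nu\rho_0}{r_{\rm cap}} .$$
If $L\le0$, walking to $\mathbf x_e(0)$ already captures the evader, so we assume $L>0$.

With a truthful sensor, each request in the strategy of [3, Proposition 1] shrinks the distance by a factor of $\nu$ or better. Hence $\lceil L/\log(1/\nu)\rceil$ requests suffice. Majority voting protects this strategy against $k$ lies, but multiplies the count by $2k+1$.

A lower bound must exclude capture between requests as well as at them. The following lemma does this at a small cost in speed.

**Lemma 1.** Fix the pursuer's path for $t\ge0$, a point $\mathbf y$ at distance $d>0$ from $\mathbf x_p(0)$, a unit vector $\mathbf e$, and $0<\eta\le\nu/2$. There is a velocity $\mathbf v$ with $\|\mathbf v\|\le\nu$ and $\mathbf v\cdot\mathbf e\ge\nu-2\eta$ such that
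$$\|\mathbf y+t\mathbf v-\mathbf x_p(t)\|\ge \eta^2d/40\qquad\text{for all }t\ge0. \qquad\triangle$$

*Proof:* Let $a=\eta^2d/40$, and draw $\mathbf v$ uniformly from the disc of radius $\eta$ about $(\nu-\eta)\mathbf e$. The distance changes at rate at most $2$, so it is at least $d/2$ for $t\le d/4$. If it later falls below $a$, then it is below $3a$ at one of the times $\tau_i=d/4+ia$, $i\ge1$. For a given $i$, this confines $\mathbf v$ to a disc of radius $3a/\tau_i$. The probability of failure is therefore at most
$$\sum_{i\ge1}\frac{9a^2}{\eta^2\tau_i^2}\le\frac{36a}{\eta^2d}<1. \qquad\blacksquare$$

## 3 Problem Formulation

A request at time $t$ is answered immediately with a point of $\mathbb R^2$. The answer is a *lie* if it differs from $\mathbf x_e(t)$. We allow several successive requests at the same instant.

A *strategy* maps the answers received so far to the time of the next request, which may be infinite, and to the pursuer's path until then. Unlike [3, Assumption 2], we do not restrict the pursuer's heading. There is no deadline.

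A strategy *wins against $k$ lies* if capture occurs for every evader path and every sequence of answers with at most $k$ lies. The evader and the sensor may thus cooperate. We denote by $N(L,k)$ the least $n$ such that some strategy with at most $n$ requests wins against $k$ lies.

## 4 Analysis of the Game

For real $j$, $\lambda$ and $\alpha$, define
$$g_j(\lambda,\alpha)\triangleq w_1e^{j\alpha}+w_2e^{-(j+1)\lambda},\qquad w_1\triangleq\frac{1-\nu}{1+\nu},\quad w_2\triangleq\frac{2}{1+\nu}.$$
Note that $w_1+\nu w_2=1$. We call a pair $\lambda,\alpha>0$ *admissible* if
$$g_j(\lambda,\alpha)\ge1\qquad\text{for all integers }j\ge0. \tag{1}$$
With an admissible pair, the pursuer will gain $\lambda$ in log-distance per request and lose $\mu\triangleq2\lambda+\alpha$ per lie. The $j$-th inequality in (1) protects it against a burst of $j$ lies. The best pairs make two consecutive inequalities tight.

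**Lemma 2.** Let $\lambda_0=\log(1/\nu)$ and $\alpha_0=\log(1+2\nu)$.

(a) For each integer $j\ge0$, the equations $g_j=g_{j+1}=1$ have a unique solution $(\lambda_j,\alpha_j)$ in $(0,\lambda_0]\times(0,\alpha_0]$. This solution is admissible, and $\lambda_j$ decreases strictly to $0$.

(b) These points lie on the graph of a strictly convex increasing function $\alpha(\lambda)$ with $\alpha(0^+)=0$.

(c) The ratio $\alpha_j/\lambda_j$ decreases strictly to the unique positive root $\gamma_*$ of
$$(1+\gamma)\log(1+\gamma)-\gamma\log\gamma+\gamma\log\frac2{1+\nu}=\log\frac{1+\nu}{1-\nu}. \tag{2}$$
$\triangle$

*Proof:* See Appendix A. $\blacksquare$

Put $\mu_j=2\lambda_j+\alpha_j$, and for $j\ge1$ put $\sigma_j=(\mu_{j-1}-\mu_j)/(\lambda_{j-1}-\lambda_j)$. By Lemma 2(b),
$$\sigma_1>\sigma_2>\cdots,\qquad \sigma_{j+1}\ge\mu_j/\lambda_j . \tag{3}$$

We now describe the pursuer's strategy. Fix an admissible pair, and let $q=e^{-\lambda}$ and $A=e^{\alpha}$.

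**Records.** The pursuer keeps a stack of records $(t_0,\mathbf y_0),\dots,(t_h,\mathbf y_h)$. Initially it holds only $(0,\mathbf x_e(0))$. An answer $\mathbf y$ at time $t$ is *accepted* if $\|\mathbf y-\mathbf y_h\|\le\nu(t-t_h)$, and $(t,\mathbf y)$ is then put on top of the stack. Otherwise the answer is *rejected*, and the top record is erased unless $h=0$.

**Trail.** Let $\Gamma$ be the piecewise linear map with $\Gamma(\nu t_i)=\mathbf y_i$. The acceptance rule makes it $1$-Lipschitz. The pursuer walks to $\mathbf y_0$ and makes its first request there at time $\rho_0$. From then on its location is $\Gamma(z)$, where $\dot z=\pm1$. If the segment on which it stands is erased, it walks back along that segment.

**Allowances.** After $m$ answers, of which $P$ were rejected, define for each record
$$S_i\triangleq t-t_i+|z-\nu t_i|,\qquad D_i\triangleq\rho_0\,q^m\,(A/q^2)^{P}\,(A/q)^{h-i}.$$
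If the pursuer set out for $\mathbf y_i$ now, record $i$ would have age $S_i$ on arrival. The strategy keeps this age within the allowance $D_i$.

**Motion.** After each answer but the last, $z$ moves toward $\nu t_h$ and stops on arrival. A forward walk (increasing $z$) also stops as soon as some record with $\nu t_i\le z$ has $S_i=D_i$. The next request is made at the moment the walk stops. After the last answer, $z$ moves to $\nu t_{i_0}$, where $i_0=\max\{0,\,h-(k-P)\}$.

**Proposition 1.** If $(\lambda,\alpha)$ is admissible and $\lambda n-\mu k\ge L$, then this strategy with $n$ requests wins against $k$ lies. $\triangle$

*Proof:* See Appendix B. $\blacksquare$

**Proposition 2.** For every integer $I\ge1$ there is a constant $C_I$, depending only on $\nu$ and $I$, with the following property. If some strategy with at most $n$ requests wins against $k$ lies, then
$$L\le C_I+\max\Big\{\lambda_In,\ \max_{0\le i\le I}(\lambda_in-\mu_ik)\Big\}. \qquad\triangle$$

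*Proof:* See Appendix C. $\blacksquare$

**Remark 1.** The adversary in Proposition 2 maintains two candidate evaders that run in opposite directions, and it reports one of them $j$ times. If the pursuer has not come close enough to that candidate, the adversary keeps it and spends no lies. Otherwise it reports the other candidate $j$ times. The two are then equally credible again, and the pursuer's walk has been wasted. These alternatives give the two terms of $g_j$. $\triangle$

The two propositions yield our main result.

**Theorem 1.** Let
$$N^*(L,k)\triangleq 2k+\min_{j\ge0}\frac{L+k\alpha_j}{\lambda_j}.$$
Then $N(L,k)\le\lceil N^*(L,k)\rceil$ for all $L>0$ and $k\ge0$. For every $K>0$ there is a constant $C(\nu,K)$ such that
$$N(L,k)\ge N^*(L,k)-C(\nu,K)\qquad\text{whenever }k\le KL. \qquad\triangle$$

*Proof:* We have $N^*=\min_j(L+k\mu_j)/\lambda_j$, and the minimum exists because $\lambda_j\to0$. The upper bound is Proposition 1.

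For the lower bound, choose $I\ge1$ with $1/\lambda_I\ge(1+K\mu_0)/\lambda_0$. For $k\le KL$ this gives $L/\lambda_I\ge(L+k\mu_0)/\lambda_0\ge N^*$. Whichever term attains the maximum in Proposition 2, we obtain $n\ge N^*-C_I/\lambda_I$. $\blacksquare$

For $k=0$, the theorem says that the count of [3] cannot be lowered by more than a constant depending on $\nu$.

## 5 Performance Degradation due to Lies

We first consider the range in which the term $j=0$ is the smallest.

**Corollary 1.** Let $\kappa=(\lambda_0-\lambda_1)/(\lambda_1\mu_0-\lambda_0\mu_1)$, which is positive. For all $0\le k\le\kappa L$,
$$N(L,k)=\frac{L}{\log(1/\nu)}+k\left(2+\frac{\log(1+2\nu)}{\log(1/\nu)}\right)+O(1),$$
where the bound on the error depends only on $\nu$. $\triangle$

*Proof:* Positivity follows from Lemma 2(c). Let $n=(L+k\mu_0)/\lambda_0$. The condition $k\le\kappa L$ says that $\lambda_1n-\mu_1k\le L=\lambda_0n-\mu_0k$. By Lemma 2(b), $\lambda n-(2\lambda+\alpha(\lambda))k$ is concave in $\lambda$. Hence $\lambda_jn-\mu_jk\le L$ for all $j$, and $N^*=n$. $\blacksquare$

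The two requests per lie are the cost familiar from the rubber method. The remaining term comes from the motion, and it grows like $\log 3/(1-\nu)$ as $\nu\to1$.

Now let a fraction $p$ of the answers be false. Let $n_p(L)$ be the least $n$ such that some strategy with at most $n$ requests wins against $\lfloor pn\rfloor$ lies, with $n_p(L)=\infty$ if there is none.

**Corollary 2.** Let $p_*=1/(2+\gamma_*)$. Fix $\nu$ and $p$, and let $L\to\infty$.

(a) If $0\le p<p_*$, then
$$n_p(L)=\frac{L}{\Lambda(p)}+O(1),\qquad \Lambda(p)\triangleq\max_{j\ge0}(\lambda_j-p\mu_j)>0 .$$
The function $\Lambda$ has infinitely many linear pieces on $[0,p_*)$.

(b) If $p\ge p_*$, then $n_p(L)/L\to\infty$. $\triangle$

*Proof:* By Lemma 2(c), $\mu_j/\lambda_j$ decreases strictly to $1/p_*$. So $\lambda_j-p\mu_j$ is positive for some $j$ exactly when $p<p_*$. In that case Proposition 1 gives $n_p(L)\le\lceil L/\Lambda(p)\rceil$.

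Conversely, suppose that $n\le KL$ requests suffice. Theorem 1 gives an index $j$ with
$$n(\lambda_j-p\mu_j)\ge L-\mu_0-\lambda_0C(\nu,K).$$
For $p<p_*$ this is the lower bound in (a). For $p\ge p_*$ it bounds $L$ in terms of $K$, which proves (b).

Finally, (3) shows that each $j\ge1$ is the unique maximizer on the nonempty interval $1/\sigma_j<p<1/\sigma_{j+1}$, and that this interval lies below $p_*$. $\blacksquare$

**Remark 2.** For $\nu=1/2$, the root of (2) is exactly $\gamma_*=1/2$, so $p_*=2/5$. With $L_2=L/\log2$ and rounded coefficients,
$$N^*=\min\{L_2+3k,\ \ 1.498L_2+2.750k,\ \ 1.996L_2+2.667k,\ \dots\}.$$
Each lie thus costs three requests until $k$ reaches about $1.99L_2$.

Equation (2) also gives $p_*\to1/2$ as $\nu\to0$. As $\nu\to1$, the quantity $\gamma_*(1-\nu)/2$ tends to the root of $1+y+\log y=0$, so $p_*/(1-\nu)\to1.795\ldots$ $\triangle$

## 6 Conclusions

We determined, up to an additive constant, the sensing budget that guarantees capture despite $k$ lies, for $k$ at most a fixed multiple of $L$. The logarithmic budget of [3] can be kept exactly when the fraction of lies is below $p_*$.

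Our lower bound does not determine $N(L,k)$ when $k/L\to\infty$. In particular, it does not exclude capture with a superlogarithmic budget when $p\ge p_*$. Deadlines, and randomized pursuers that are allowed to fail, are also left open.

## Appendix A: Proof of Lemma 2

For $\lambda,\alpha>0$, put $s=\lambda+\alpha$ and $\theta=(1-e^{-\lambda})/(e^\alpha-e^{-\lambda})\in(0,1)$. For real $\tau$, the equations $g_\tau=g_{\tau+1}=1$ are equivalent to
$$w_1e^{\tau\alpha}=\theta,\qquad w_2e^{-(\tau+1)\lambda}=1-\theta. \tag{4}$$
Let $f(x)=x\log(1-e^{-x})$. Eliminating $\tau$ shows that (4) has a solution if and only if
$$F(\lambda,\alpha)\triangleq f(s)-f(\lambda)-f(\alpha)+\lambda\log w_1+\alpha\log w_2=0 .$$
The point $(\lambda_0,\alpha_0)$ satisfies (4) with $\tau=0$. We work in the rectangle $(0,\lambda_0]\times(0,\alpha_0]$.

Let $\beta(x)=x/(e^x-1)$, which is decreasing, and $\chi(x)=x+\beta(x)$, which is increasing. Then
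$$f'=\log(1-e^{-x})+\beta,\qquad x\beta'=\beta(1-\chi),\qquad u\triangleq xf''=\beta(2-\chi).$$
Let $x_*$ solve $\chi(x_*)=2$. Since $\chi(3/2)<2$, we have $x_*>3/2$. The function $u$ is positive and decreasing on $(0,x_*)$, and negative on $(x_*,\infty)$.

**Step 1: the zero set of $F$ is a graph.** We claim that $F_\alpha=f'(s)-f'(\alpha)+\log w_2$ is positive. If $s\le x_*$, this holds because $f'$ increases on $(0,x_*]$. If $s>x_*$, then $(1+2\nu)/\nu\ge e^s>4$. Hence $\nu<1/2$ and $\alpha<\log2$, so $f'(\alpha)<f'(\log2)=0$. Also $f'(s)>0$, since $f'$ decreases to $0$ on $(x_*,\infty)$. This proves the claim.

Next,
$$\lambda F_\lambda+\alpha F_\alpha-F=s\beta(s)-\lambda\beta(\lambda)-\alpha\beta(\alpha)<0 .$$
On the zero set, the slope therefore satisfies $\alpha'=-F_\lambda/F_\alpha>\alpha/\lambda$. The branch through $(\lambda_0,\alpha_0)$ stays in the rectangle as $\lambda$ decreases. It cannot reach $\alpha=0$ at a positive $\lambda$, because $F(\lambda,0^+)=\lambda\log w_1<0$.

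Thus the zero set is the graph of a smooth function $\alpha(\lambda)$ on $(0,\lambda_0]$, and $\alpha(\lambda)/\lambda$ is strictly increasing. In particular, $\alpha(0^+)=0$.

**Step 2: convexity.** Implicit differentiation gives $F_\alpha\alpha''=Q(\alpha')$, where
$$Q(a)=f''(\lambda)+a^2f''(\alpha)-(1+a)^2f''(s).$$
Since $\alpha<\log3<x_*$, we have $u(\alpha)>\max\{0,u(s)\}$. For $a\ge\alpha/\lambda$ we also have $a/\alpha\ge(1+a)/s$, and so $Q'(a)>0$. It remains to show that
$$\lambda^2Q(\alpha/\lambda)=\lambda u(\lambda)+\alpha u(\alpha)-su(s)>0 .$$

If $\lambda\le x_*$, this follows from $u(\lambda)\ge u(s)$ and $u(\alpha)>u(s)$.

If $\lambda>x_*$, then $\nu<e^{-3/2}$, so $\alpha<0.4$ and $u(\alpha)>u(0.4)>0.6$. For $x\ge x_*$ we have $\beta<1/2$ and $\beta=\chi e^{\beta-\chi}$. The arithmetic-geometric mean inequality then gives
$$(xu)'=\beta(\chi-2)^2-x\beta\chi'\le e^{1/2}(\chi-\tfrac43)^3e^{-\chi}\le27e^{-23/6}<0.6 .$$
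Hence $su(s)-\lambda u(\lambda)<0.6\alpha<\alpha u(\alpha)$. In both cases $\alpha''>0$.

**Step 3: the points $(\lambda_j,\alpha_j)$.** Along the graph, (4) defines a smooth function $\tau(\lambda)$ with $\tau(\lambda_0)=0$. It tends to infinity as $\lambda\to0$, because $(\tau+1)\lambda\ge\log w_2>0$.

If $\tau'=0$ at some point, differentiating $g_\tau=g_{\tau+1}=1$ there gives
$$\tau\theta\alpha'=(\tau+1)(1-\theta),\qquad(\tau+1)\theta e^\alpha\alpha'=(\tau+2)(1-\theta)e^{-\lambda}.$$
These imply $\tau(\tau+2)=(\tau+1)^2e^s$, which is impossible. So $\tau$ is strictly decreasing and takes each integer value $j\ge0$ exactly once. The resulting pair is admissible, because $g_i$ is convex in $i$ and equals $1$ at $i=j$ and $i=j+1$. This proves (a) and (b).

For (c), let $\gamma$ be the limit of $\alpha(\lambda)/\lambda$ as $\lambda\to0$. Divide $F=0$ by $\lambda$ and use $f(x)=x\log x+O(x^2)$. In the limit we obtain (2), whose left side increases strictly from $0$ to $\infty$. $\blacksquare$

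## Appendix B: Proof of Proposition 1

Condition (1) reads
$$\tfrac12\big(1+\nu-(1-\nu)A^j\big)\le q^{j+1}\qquad(j\ge0). \tag{5}$$
For $j=0$ it gives $\nu\le q$. We also use three consequences of the definition of $D_i$:

- $D_0\ge D_1\ge\dots\ge D_h$.
- An acceptance multiplies the allowance of each existing record by $A$. The new record receives $q$ times the previous top allowance.
- A rejection decreases neither the top allowance nor the allowance of any remaining record.

**Step 1: $S_i\le D_i$ for every record on the stack, until the final walk begins.** This holds at the first request, where $S_0=D_0=\rho_0$. A backward walk leaves every $S_i$ unchanged. A forward walk changes $S_i$ only when $\nu t_i\le z$, and the stopping rule covers these records. Answers preserve the inequality for existing records.

A newly accepted record starts with the value $\nu t-z$. It therefore suffices to prove, by induction on the requests, that just before each answer
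$$\nu t-z\le qD_h. \tag{6}$$

Call a request *settled* if it is made with $z=\nu t_h$. At a settled request, $\nu t-z=\nu S_h\le\nu D_h$, and (6) holds. The first request is settled, and so is every request that follows a backward walk.

Now consider a request that is not settled. Some record $i$ with $\nu t_i\le z$ has $S_i=D_i$, and the pursuer has walked only forward since the last settled request.

*Case 1: record $i$ was accepted at or after the last settled request.* Let $d$ and $D$ be the values of $S_i$ and $D_i$ just after its acceptance, so that $d\le D$. Let $j$ be the number of later acceptances, and let $x=t-t_i$. Then $z=\nu t_i-d+x$, and
$$2x-d=S_i=D_i\ge A^jD .$$
Therefore
$$\nu t-z=d-(1-\nu)x\le\tfrac12\big(1+\nu-(1-\nu)A^j\big)D .$$

*Case 2: record $i$ was already on the stack when the last settled request was made.* Let $D$ be the top allowance just before that request was answered. Let $j$ be the number of acceptances since then, and $x$ the time elapsed. At that moment $\nu t-z\le\nu D$, and record $i$ had some allowance $D'\ge D$. Since then $S_i$ has grown by $2x$, from at most $D'$ to at least $A^jD'$. So $2x\ge(A^j-1)D$, and
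$$\nu t-z\le\nu D-(1-\nu)x\le\tfrac12\big(1+\nu-(1-\nu)A^j\big)D .$$

In both cases the current top allowance is at least $q^jD$. Hence (5) gives (6).

**Step 2: capture.** A rejected answer and the record it erases cannot both be true. An answer rejected when $h=0$ is itself a lie. These $P$ groups of answers are disjoint from each other and from the stack, so at most $k-P$ records on the final stack are false.

Record $0$ is true, so some record $i\ge i_0$ is true. By the acceptance rule, at all later times
$$\|\mathbf x_e(t)-\mathbf y_{i_0}\|\le\nu(t-t_i)+\nu(t_i-t_{i_0})=\nu(t-t_{i_0}).$$
The final walk leaves $S_{i_0}$ unchanged, and $P+h-i_0\le k$. When the pursuer reaches $\mathbf y_{i_0}$, its distance from the evader is thus at most
$$\nu S_{i_0}\le\nu D_{i_0}\le\nu\rho_0\,q^n(A/q^2)^k=\nu\rho_0e^{-\lambda n+\mu k}\le r_{\rm cap}. \qquad\blacksquare$$

## Appendix C: Proof of Proposition 2

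Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $\nu$ and $I$. Their values may change from line to line.

### C.1 A potential function

For a point $v=(\lambda,\mu)$, write
$$\alpha=\mu-2\lambda,\qquad \ell_v(n,k)=\lambda n-\mu k,\qquad \hat g_j(v)=g_j(\lambda,\max\{\alpha,0\}).$$
Then
$$\ell_v(-2j,-j)=j\alpha,\qquad \ell_v(-j-1,0)=-(j+1)\lambda. \tag{7}$$

Let $v_i=(\lambda_i,\mu_i)$. Choose $\sigma\in(\sigma_{I+1},\sigma_I)$, and put $\delta=\lambda_I-\mu_I/\sigma$ and $v_*=(\delta,0)$. By (3), we have $0<\delta<\lambda_I$, and the edges of the chain $v_0,\dots,v_I,v_*$ have strictly decreasing positive slopes. Let $\mathcal V$ be the vertex set of this chain, and fix $J$ with $\lambda_J\le\delta$. For a constant $R$, define
$$\psi=R\log\sum_{v\in\mathcal V}e^{\ell_v/R},\qquad\text{so that}\qquad 0\le\psi-\max_{v\in\mathcal V}\ell_v\le R\log(I+2). \tag{8}$$

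**Lemma 3.** The constant $R$ can be chosen so that, for all $n\ge1$ and $k\ge0$, some $j\in\{1,\dots,J\}$ satisfies
$$w_1\max\big\{1,\,e^{\psi(n-2j,k-j)-\psi(n,k)}\big\}+w_2\,e^{\psi(n-j-1,k)-\psi(n,k)}\le1+O(n^{-2}). \tag{9}$$
$\triangle$

*Proof:* Let $v,v'$ be consecutive vertices of the chain, and let $v_\omega=(1-\omega)v+\omega v'$ for $0\le\omega\le1$. We first show that
$$\min_{1\le j\le J}\hat g_j(v_\omega)\le1-c\,\omega(1-\omega). \tag{10}$$

On an edge $[v_{j-1},v_j]$ we have $\hat g_j=g_j$. This function has a positive definite Hessian and equals $1$ at both ends, which gives (10).

On the last edge $[v_I,v_*]$, the point $v_\omega$ lies vertically below a point of some segment $[v_{j-1},v_j]$ with $I<j\le J$. The vertical gap is at least $(\sigma-\sigma_{I+1})(\lambda_I-\delta)\omega$. At the upper point, $g_j\le1$ and $\alpha\ge\alpha_J>0$. Moving down to $v_\omega$ lowers $\max\{\alpha,0\}$ by at least $c\omega$, which again gives (10).

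Since the slopes are strictly decreasing, for each nonzero $(n,k)$ in the closed positive quadrant the maximum of $\ell_v(n,k)$ over $\mathcal V$ is attained at one vertex or at two consecutive ones. By compactness and homogeneity, for each $(n,k)$ there are consecutive vertices $v,v'$ such that every other vertex falls short of the maximum by at least $c(n+k)$. Deleting those other terms from (8) changes $\psi$ by $O(e^{-cn/R})$ at each of the three arguments in (9). So it suffices to prove (9) for the remaining two-term function.

Let $1-\omega$ and $\omega$ be the relative weights of its two terms at $(n,k)$. Let $\xi$ be either displacement in (7), with $j\le J$. The increment of the two-term function under $\xi$ is
$$R\log\big((1-\omega)e^{\ell_v(\xi)/R}+\omega e^{\ell_{v'}(\xi)/R}\big)\le\ell_{v_\omega}(\xi)+C\omega(1-\omega)/R .$$
This holds for all large $R$, with $C$ independent of $R$, because $e^x\le1+x+x^2$ for $|x|\le1$.

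By (7), the left side of (9) for the two-term function is at most $e^{C\omega(1-\omega)/R}\hat g_j(v_\omega)$. By (10), this is at most $1$ for a suitable $j$, once $R\ge C/c$. $\blacksquare$

Put
$$\nu_n=\nu\big(1-(n+2)^{-2}\big),\qquad\eta_n=\frac{\nu-\nu_n}2,\qquad G(n,k)=B\,r_{\rm cap}\,e^{\psi(n,k)}\prod_{i=1}^n\Big(1+\frac{C'}{i^2}\Big),$$
where $B$ will be chosen last. For the index $j$ of Lemma 3, abbreviate
$$G=G(n,k),\qquad G_1=G(n-2j,k-j),\qquad G_2=G(n-j-1,k).$$
Replacing $\nu$ by $\nu_n$ changes each coefficient by a factor $1+O(n^{-2})$. Hence, for a large enough constant $C'$, inequality (9) gives
$$(1-\nu_n)\frac{\nu}{\nu_n}G_1+2G_2\le(1+\nu_n)G,\qquad G_2\le\nu_nG \tag{11}$$
whenever $n\ge2J$ and $k\ge J$. The second inequality uses the entry $1$ in the maximum in (9), together with $w_1+\nu w_2=1$.

### C.2 The adversary

Fix a pursuer strategy with at most $n$ requests, and suppose that $\rho_0\ge G(n,k)$. We construct answers and an evader path that defeat it. The construction proceeds in rounds. In C.2 and C.3, $n$ and $k$ denote the requests and lies that remain at the start of the current round.

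We maintain two *candidate* evader paths, an axis with an origin, and a number $b\ge0$. One candidate has coordinate at least $b$ along the axis, and the other has coordinate at most $-b$. Let $z$ now denote the pursuer's coordinate along the axis, and define
$$W\triangleq b/\nu+|z| .$$

To *commit* to a candidate means to replace the other one by a copy of it, to move the origin to its location, to draw the axis through the pursuer, and to set $b=0$. After this, $W$ is the distance between the pursuer and that candidate. We begin by committing to $\mathbf x_e(0)$, so that $W=\rho_0$.

A *leg* runs from time $0$, or from an answer, to the next request. It lasts forever if there is no next request. At the start of a leg, the pursuer's path during that leg is already determined. We use Lemma 1 with $\eta=\eta_n$ to move each candidate outward along the axis at rate at least $\nu_n$, and we increase $b$ at rate $\nu_n$.

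Within a round, $T\triangleq b/\nu_n$ grows at unit rate. Hence $T+z$ and $T-z$ are nondecreasing. At the start of the round, $T+|z|\ge W$.

**Ordinary rounds.** These are played while $n\ge2J$ and $k\ge J$. Each starts with $W\ge G(n,k)$.

Orient the axis so that $z\le0$, and call the candidate on the positive side the *front* one. Then $T-z\ge G$ throughout the round. Take $j$ from Lemma 3, and answer the first $j$ requests with the location of the front candidate. At request $j+1$,
$$(1+\nu_n)G\le(1+\nu_n)(T-z)=(1-\nu_n)(T+z)+2(b-z). \tag{12}$$

*Case 1: $b-z\ge G_2$.* Answer with the front candidate and commit to it. The round has used $j+1$ requests and no lies, and the new value of $W$ is at least $G_2$.

*Case 2: $b-z<G_2$.* Answer this request and the next $j-1$ with the location of the rear candidate. The round uses $2j$ requests, and each candidate disagrees with at most $j$ of the answers. By (11) and (12), $T+z\ge(\nu/\nu_n)G_1$ at request $j+1$, and hence also at the end of the round. At that time
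$$W\ge(\nu_n/\nu)(T+z)\ge G_1 .$$

In both cases the next round starts with $W\ge G(n,k)$ for the new values of $n$ and $k$.

In Case 2, each candidate is also far from the pursuer at some moment of the round. At the start, the front candidate is at distance at least $b+|z|\ge\nu G$. At request $j+1$,
$$b-z<G_2\le\nu_nG\le\nu_n(T-z)=b-\nu_nz .$$
This forces $z>0$ and $b\ge\nu_nG$. So the rear candidate is then at distance at least $\nu_nG$.

**Final rounds.** When $n<2J$ or $k<J$ first occurs, (8) gives $W\ge cBr_{\rm cap}\nu^{-n}$. Here we use the vertex $v_*$ in the first case and $v_0$ in the second.

From then on, each round consists of one leg. At its request, we answer with a candidate on the side of the origin opposite to the pursuer, and commit to it. Its distance from the pursuer is at least $b+|z|\ge\nu_n(T+|z|)$, which is at least $\nu_n$ times the value of $W$ at the start of the round. Since $\prod_{i\ge0}(\nu_i/\nu)=1/2$, the bound $W\ge cBr_{\rm cap}\nu^{-n}$ persists with $c$ halved.

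### C.3 The candidates are never captured

Consider any round. If it follows a commitment, both candidates start it at distance $W$ from the pursuer. Otherwise it follows a round that ended in Case 2.

We have $\psi(n,k)\ge\delta n$ and $\delta<\log(1/\nu)$. In either situation, therefore, each candidate was at distance at least $cBr_{\rm cap}e^{\delta n}$ from the pursuer at the start of this round or at the start of some leg of the previous round.

The two rounds contain at most $4J$ legs, and on each of them Lemma 1 was applied with $\eta\ge\eta_{n+2J}$. Throughout the current round, both candidates thus stay at distance at least
$$cBr_{\rm cap}\,e^{\delta n}\left(\frac{\eta_{n+2J}^2}{40}\right)^{4J}$$
from the pursuer. The last factor decays only polynomially in $n$. We can therefore choose $B$, depending only on $\nu$ and $I$, so that this bound exceeds $r_{\rm cap}$ for all $n\ge0$.

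The pursuer eventually makes no further request, possibly in the middle of a round. Either candidate is then a path that starts at $\mathbf x_e(0)$, has speed at most $\nu$, and is never captured. An unfinished ordinary round adds at most $j\le k$ disagreements with the answers, so the original budget of lies is respected. The strategy does not win.

### C.4 Conclusion

Return to the original budgets $n$ and $k$. We have shown that a winning strategy requires $\rho_0<G(n,k)$. The product in the definition of $G$ is bounded, so (8) gives
$$L\le C_I+\max_{v\in\mathcal V}\ell_v(n,k).$$
Since $\ell_{v_*}(n,k)=\delta n\le\lambda_In$, this proves Proposition 2. $\blacksquare$
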